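\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algpseudocode,algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Limits of Fully Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing an average of $n$ smooth strongly convex losses by methods which, like SGD, see one independently drawn example at a time. The known linearly convergent methods of this kind, such as SAG, keep a table with an entry for every example. S2GD and SVRG need no table, but they interrupt the sampling to compute full gradients. We prove that one cannot do without both. A method with $S$ bits of memory which draws $T$ examples has expected optimization error at least
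\[ (1-o(1))\,\frac{\tr(H^{-1}\Sigma)}{2(n+T)} \qquad\text{whenever}\qquad (S+\log n)(n+T)=o(n^2), \]
where $H$ and $\Sigma$ are the Hessian and the gradient covariance at the population minimizer. For $T\gg n$ this is the rate of averaged SGD, including the constant. The bound holds on i.i.d.\ data from any distribution satisfying standard regularity conditions, even if the method sees the whole example together with its index. The threshold is tight: with $O(B+\log n)$ extra bits, S2GD can be run on independent draws alone, at a cost of $O(n^2/B+n\log B)$ draws per full gradient. We also show that random mini-batches containing 99\% of the data cannot replace full gradients.
\end{abstract}

\section{Introduction}

Fitting a model to examples $a_1,\dots,a_n$ usually means solving
\begin{equation}\label{eq:main}
\min_{x\in\R^d} f(x), \qquad f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x), \qquad f_i(x)=\ell(x;a_i),
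\end{equation}
for some loss $\ell$. We write $x_*$ for the minimizer and $\kappa$ for the condition number. Our interest is in the regime $n\gg d$, where it is cheap to store a few vectors in $\R^d$ and expensive to store anything for each example.

\subsection{Motivation}

There are three standard ways of using random examples to solve \eqref{eq:main}.
\begin{enumerate}
\item \emph{Stochastic gradient descent (SGD).} Each step draws a uniformly random $i$ and moves along $-f_i'(x)$. The memory is $O(d)$, and the error after $T$ steps is of order $1/T$.
\item \emph{Table methods.} SAG \cite{SAG}, SDCA \cite{SDCA} and SAGA \cite{SAGA} draw examples in the same way and converge linearly. They remember a gradient or a dual variable for each example.
\item \emph{Semi-stochastic methods.} S2GD \cite{S2GD} and SVRG \cite{SVRG} converge linearly with $O(d)$ memory. Once per epoch they stop sampling and visit every example exactly once.
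\end{enumerate}

Kone\v{c}n\'y and Richt\'arik \cite{S2GD} point to low memory as the advantage of S2GD over SAG and SDCA. They also observe that the initial full gradient is a handicap, which leads them to S2GD+. In their example with $n=10^9$ and $\kappa=10^3$, full gradients account for $2$ of the $2.12$ passes over the data. One would like to know whether they are needed at all. Can a method sample like SGD, use as little memory as SGD, and still converge faster than SGD?

We show that it cannot, not even by a constant factor, until it has made on the order of $n/S$ passes, where $S$ is its memory in bits.

\subsection{Brief literature review}

Variance reduction is surveyed in \cite{survey}. There have been many attempts to shrink the table \cite{neighbors}, or to replace the full gradient by a mini-batch or a running estimate \cite{Frostig,SCSG,STORM}. The classical $\Omega(1/T)$ bounds for stochastic oracles \cite{NY} do not limit such attempts, because they fail for finite sums, as SAG demonstrates. The oracle lower bounds for finite sums \cite{AB,WS,Hannah} allow linear convergence and do not involve memory.

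The closest results in optimization are due to Arjevani \cite{Arjevani} and Arjevani, Daniely, Jegelka and Lin \cite{ADJL}. They show that order $n^2$ queries are needed when the oracle \emph{conceals the index} of the sampled function. In our setting nothing about the sampled example is concealed, and the only obstacle is memory.

Memory lower bounds are known for estimation and regression \cite{Shamir,SD,SSV,OpenAI} and for convex optimization \cite{MSSV}. Their difficulty comes from the dimension, whereas ours is already present for $d=1$. Trade-offs between samples and memory are also known for several problems about repeated items in random streams \cite{Woodruff,DGKR,Dinur,LZ}. In survey sampling, it is classical that discarding repeated units improves the sample mean \cite{Basu}. Our result says that no improvement of this kind is available with small memory. We are not aware of an earlier bound of this form, even with an unspecified constant.

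The proof borrows four known devices. Cutting a stream into windows and recording the memory between them is standard; see \cite{Shamir}. Lemma~\ref{lem:pin} is a version of the pinning lemma of Montanari \cite{Montanari} and Raghavendra and Tan \cite{RT}. The overall plan is that of the van Trees inequality \cite{GL}, and we resample single examples as in Stein's exchangeable pairs \cite{Stein}. The new ingredients are a substitute for the score function, obtained by deleting one example from the stream, and the bound on its second moment.

\subsection{Outline}

Section~\ref{sec:model} defines fully stochastic methods and describes a fully stochastic version of S2GD. Section~\ref{sec:summary} lists the results. Section~\ref{sec:core} contains the main argument, which is stated for random mini-batches. We apply it to quadratic losses in Section~\ref{sec:quad} and to general strongly convex losses in Section~\ref{sec:general}. Section~\ref{sec:upper} shows that the threshold is optimal, and Section~\ref{sec:conclusion} concludes.

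\section{Fully Stochastic Methods}\label{sec:model}

Throughout, $n\ge2$, $\log$ is the natural logarithm, and all maps are measurable. Our lower bounds are averages over random data, so they also hold in the worst case.

\begin{assumption}\label{ass:data}
The examples $a_1,\dots,a_n$ are independent, with a common law $P$ on a standard Borel space $\mathcal A$.
\end{assumption}

The next assumption is used only in Section~\ref{sec:general}. It covers $L2$-regularized least squares and logistic regression with bounded data.

\begin{assumption}\label{ass:loss}
There are $\mu,L,M>0$ such that, for every $a\in\mathcal A$, the Hessian $\ell''(\cdot\,;a)$ exists, is $M$-Lipschitz and satisfies $\mu I\preceq\ell''(\cdot\,;a)\preceq LI$. Moreover, $\sup_a\|\ell'(0;a)\|<\infty$.
\end{assumption}

\subsection{The model}

A \emph{fully stochastic method} is any instance of Algorithm~\ref{alg:model}.

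\begin{algorithm}[h]
\begin{algorithmic}
\State \textbf{parameters:} $S\ge1$ = bits of memory, $T$ = number of draws, maps $\Phi_1,\dots,\Phi_T,\Psi$
\State Draw a seed $\omega$ independently of the data, and set $M_0\gets0$
\For{$t=1$ to $T$}
\State Draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of everything else
\State $M_t\gets\Phi_t(M_{t-1},i_t,a_{i_t},\omega)\in\{0,1\}^S$
\EndFor
\State \textbf{output} $\hat x=\Psi(M_T,\omega)$
\end{algorithmic}
\caption{A fully stochastic method}\label{alg:model}
\end{algorithm}

The maps are arbitrary and may depend on $n$, $T$, $\ell$ and $P$. In particular, the method may evaluate any number of derivatives or proximal operators of $f_{i_t}$. Its working space within a step, its clock and its seed are free. We measure work by the number of draws, and refer to $T/n$ as the number of passes. The results depend on the quantity
\begin{equation}\label{eq:gamma}
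\gamma\eqdef\frac{(S+\log n)(n+T)}{n^2},
\end{equation}
which is roughly the number of passes times the memory per example.

\subsection{S2GD without full passes}

Algorithm~\ref{alg:collect} computes an exact gradient from independent draws. It opens the data one block at a time and remembers which indices it is still waiting for. Substituting it for the full gradient step makes S2GD fully stochastic.

\begin{algorithm}[h]
\begin{algorithmic}
\State \textbf{parameters:} point $x$, block size $B\le n$ (a power of two)
\State Split $\{1,\dots,n\}$ into $\lceil n/B\rceil$ consecutive blocks of size at most $B$, and set $g\gets0$
\For{$s=1$ to $\lceil n/B\rceil+\log_2B$}
\State Mark the indices of block $s$, if it exists, as pending
\While{for some $j\ge0$, block $s-j$ has more than $2^{-j-1}B$ pending indices}
\State Draw $i$ uniformly; if $i$ is pending, set $g\gets g+f_i'(x)$ and unmark $i$
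\EndWhile
\EndFor
\State \textbf{output} $g/n$
\end{algorithmic}
\caption{Full gradient from independent draws}\label{alg:collect}
\end{algorithm}

\section{Summary of Results}\label{sec:summary}

\begin{enumerate}
\item \textbf{No variance reduction for small $\gamma$.} Under Assumptions~\ref{ass:data} and~\ref{ass:loss}, every fully stochastic method satisfies
\[ \Exp(f(\hat x)-f(x_*))\ge\frac{\tr(H^{-1}\Sigma)-O(\gamma^{1/5})}{2(n+T)} \]
(Theorem~\ref{thm:general}). The constant $\frac12\tr(H^{-1}\Sigma)$ is the one that governs averaged SGD \cite{PJ}. The bound applies to each such loss and data distribution separately.

\item \textbf{Quadratic loss.} For $f_i(x)=\frac12\|x-a_i\|^2$ with centered data in the unit ball, the constant in $O(\gamma^{1/5})$ is absolute, and plain SGD attains the leading term (Theorem~\ref{thm:quad}).

\item \textbf{The table cannot be compressed.} A fully stochastic method with the $O(n\log(1/\varepsilon))$ guarantee of S2GD needs $\Omega(n)$ bits, even for $d=\kappa=1$ (Corollary~\ref{cor:passes}). See Table~\ref{tbl}.

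\item \textbf{Nearly full gradients do not suffice.} Suppose that each example joins each mini-batch independently with a fixed probability $p<1$. Then the error after $K$ mini-batches is still of order $1/(nK)$, as long as $KS=o(n)$ (Theorem~\ref{thm:core}).

\item \textbf{The threshold is tight.} On a one-dimensional problem, the optimal error drops from about $1/(2(n+T))$ to at most $e^{-T/(8n)}$ as $\gamma$ grows from a small constant to a large one (Corollary~\ref{cor:phase}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Full passes & Memory & Passes\\
\hline\hline
SAG, SAGA & no & $n$ table entries & $\tilde O(1)$\\
S2GD, SVRG & yes & $O(d)$ numbers & $O(\log(1/\varepsilon))$\\
\hline
\textbf{Any fully stochastic} & no & $S\ge\log n$ bits & $\Omega(\min\{1/\varepsilon,\,n/S\})-1$\\
\textbf{S2GD with Algorithm~\ref{alg:collect}} & no & $O(d)$ numbers, $O(B)$ bits & $O((n/B+\log B)\log(1/\varepsilon))$\\
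\hline
\end{tabular}
\caption{Passes needed to reduce the error by a factor $\varepsilon$ when $\kappa=O(1)$. The notation $\tilde O$ hides a logarithmic factor.}\label{tbl}
\end{table}

\section{Complexity Analysis: Random Mini-Batches}\label{sec:core}

Let Assumption~\ref{ass:data} hold and write $a=(a_1,\dots,a_n)$. Fix $\psi:\mathcal A\to\R^d$ and set
\begin{equation}\label{eq:psi}
\Exp\psi(a_1)=0,\qquad\|\psi\|\le1,\qquad\sigma^2\eqdef\Exp\|\psi(a_1)\|^2,\qquad\theta\eqdef\frac1n\sum_{i=1}^n\psi(a_i).
\end{equation}
We study the estimation of $\theta$ by a \emph{protocol} with $K\ge1$ rounds, defined as follows.

Let $X_{k,i}$, for $k\le K$ and $i\le n$, be random variables that are independent of each other and of $a$. Example $i$ is \emph{absent} from round $k$ on the event $A_{k,i}\eqdef\{X_{k,i}=\emptyset\}$, which has probability $q=1-p\in(0,1)$. Round $k$ produces a message $m_k$ from a finite set. This message is a function of the earlier messages and of the triples $(i,X_{k,i},a_i)$ of the examples that are present. The estimate $\hat\theta$ is a function of the \emph{transcript} $\Pi=(m_1,\dots,m_K)$. We suppose that there are at most $e^{\beta n}$ transcripts, where $\beta>0$.

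Write $X_i=(X_{1,i},\dots,X_{K,i})$ and $X_R=(X_i)_{i\in R}$, and let $I(\cdot\,;\cdot\mid\cdot)$ denote conditional mutual information. We begin with a lemma which says that, after conditioning on a few of the $X_i$, the transcript creates little dependence between the others.

\begin{lemma}\label{lem:pin}
If $\beta\le1/16$, there is a set $R$ with $|R|\le\sqrt\beta\,n$ for which the quantities
\[ I_i\eqdef I(X_i;\Pi\mid a,X_R),\qquad I_{ij}\eqdef I(X_i;X_j\mid\Pi,a,X_R) \]
satisfy $\sum_iI_i\le2\beta n$ and $\sum_{i\ne j}I_{ij}\le4\sqrt\beta\,n$. Both sums run over indices outside $R$.
\end{lemma}

\begin{proof}
Let $\eta_r$ be the average of $I_i$ over all $R$ of size $r$ and all $i\notin R$. The chain rule, averaged over all orderings of the examples, gives $\sum_{r=0}^{n-1}\eta_r\le\beta n$. Since $X_i$ and $X_j$ are independent given $(a,X_R)$,
\[ I(X_j;\Pi\mid a,X_R,X_i)=I(X_j;\Pi,X_i\mid a,X_R)=I_j+I_{ij}. \]
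Hence $\eta_{r+1}-\eta_r$ is the average of $I_{ij}$ over sets of size $r$ and pairs outside them. In particular, $\eta_r$ is nondecreasing, and so $(n-r)\eta_r\le\beta n$.

Let $r_0=\lceil\sqrt\beta\,n\rceil\le n/2$. Then $\eta_{r_0}\le2\beta$, so some $r<r_0$ has $\eta_{r+1}-\eta_r\le2\sqrt\beta/n$. For a uniformly random $R$ of this size, the expectation of
\[ \frac{\sum_iI_i}{\beta n}+\frac{\sum_{i\ne j}I_{ij}}{2\sqrt\beta\,n} \]
is at most $2$. Choose an $R$ for which this expression is at most $2$.
\end{proof}

All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:core}
Let $q\ge q_0>0$ and $\Lambda\eqdef1+Kp/q$. There is a constant $C$, depending only on $q_0$, such that every protocol satisfies
\begin{equation}\label{eq:core}
\Exp\|\hat\theta-\theta\|^2\ge\frac{\sigma^2-C\sqrt\beta/p}{n\Lambda}.
\end{equation}
\end{theorem}

The bound extends to randomized protocols by conditioning on the seed. A mini-batch method which keeps $S$ bits between batches has $\beta\le KS/n$. The leading term cannot be improved: summing $\psi(a_i)$ over all rounds and all present examples, and dividing by $nq\Lambda$, gives mean squared error exactly $\sigma^2/(n\Lambda)$.

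Let us explain the idea before giving the details. A Cram\'er--Rao argument needs a score, that is, a vector of small variance which is correlated with the error of every estimate. Examples are observed without noise, so there is no score in the usual sense. We use instead the likelihood ratio for \emph{deleting} example $i$ from all rounds, after which the transcript does not depend on $a_i$. This ratio is badly behaved for the few examples that the protocol tracks closely, so we cut those off. The cutoff depends on the data, and the main work is to show that it disturbs the variance only to second order.

\begin{proof}
We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to factors depending only on $q_0$. We may assume that $\beta\le1/16$, since otherwise \eqref{eq:core} is trivial for $C\ge4$. Fix $R$ from Lemma~\ref{lem:pin}. Indices $i,j$ lie outside $R$ from now on.

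\medskip\noindent\textbf{Step 1: Likelihood ratios.}
We allow data vectors $b$ with \emph{blank} entries, and treat a blank example as absent from every round. Let $b^{-i}$ be $b$ with entry $i$ made blank, and define $b^{-ij}$ similarly. For a transcript $\pi=(m_1,\dots,m_K)$, let $G_k(b)$ be the probability, given $X_R$, that round $k$ produces $m_k$ when it is run on $b$ after the messages $m_1,\dots,m_{k-1}$. Put
\[ N_k(b)\eqdef G_1(b)\cdots G_k(b),\qquad N_0\eqdef1,\qquad N\eqdef N_K. \]
As a function of $\pi$, $N(b)$ is the law of the transcript on data $b$. Making an entry blank amounts to conditioning on its absence, and therefore
\begin{equation}\label{eq:ac}
G_k(b)\ge q\,G_k(b^{-i}).
\end{equation}

Let $\Prob_*$ denote probability conditional on $(a,X_R,\Pi)$. Given $(a,X_R)$, the event $\{\Pi=\pi\}$ is an intersection of $K$ events, each concerning a single round. So the rounds remain independent under $\Prob_*$. By Bayes' rule, for $i\ne j$,
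\begin{equation}\label{eq:bayes}
\Prob_*(A_{k,i})=q\,\frac{G_k(a^{-i})}{G_k(a)},\qquad\Prob_*(A_{k,i}\cap A_{k,j})=q^2\,\frac{G_k(a^{-ij})}{G_k(a)}.
\end{equation}
Define
\[ z_{k,i}\eqdef\frac{G_k(a^{-i})}{G_k(a)},\qquad Z_{k,i}\eqdef z_{1,i}\cdots z_{k,i},\qquad Z_i\eqdef Z_{K,i}. \]
By \eqref{eq:ac}, each $z_{k,i}$ has mean one given $(a,X_R,m_1,\dots,m_{k-1})$, and every bounded function $\phi$ of $(a,X_R,\pi)$ satisfies
\begin{equation}\label{eq:change}
\Exp(Z_i\phi)=\Exp\sum_\pi N(a^{-i})\,\phi.
\end{equation}

\medskip\noindent\textbf{Step 2: The cutoff.}
Let
\[ Y_i\eqdef\max_k|\log Z_{k,i}|,\qquad w_i\eqdef\max\{0,1-Y_i\}, \]
with $Y_i=\infty$ if $N(a^{-i})=0$. By \eqref{eq:ac}, this defines $w_i$ for every $a$ and $\pi$. Since $(1-y)e^y\le1$, we have
\begin{equation}\label{eq:w}
w_iZ_i\le1,\qquad\text{and}\qquad w_i>0\ \Longrightarrow\ z_{k,i}\ge e^{-2}\text{ for all }k.
\end{equation}
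We claim that the cutoff removes little mass:
\begin{equation}\label{eq:nu}
\nu_i\eqdef\Exp\sum_\pi N(a^{-i})(1-w_i)=1-\Exp(w_iZ_i)\lesssim\sqrt{I_i}.
\end{equation}

Put $D_k=z_{k,i}-1$ and $Q=\sum_kD_k^2$. The rounds are independent under both $\Prob$ and $\Prob_*$, so Pinsker's inequality and \eqref{eq:bayes} give $2q^2\,\Exp Q\le I_i$. If $Q\le1/4$, then $|\log(1+D_k)-D_k|\le D_k^2$ for all $k$. Hence, whatever the value of $Q$,
\[ \min\{1,Y_i\}\le\max_k|D_1+\dots+D_k|+4Q. \]
The $D_k$ are martingale differences, so by Doob's inequality the right side has expectation $\lesssim\sqrt{I_i}+I_i$. Also, $w_iZ_i\ge1-2\min\{1,Y_i\}$. Together with $\nu_i\le1$, this proves \eqref{eq:nu}.

\medskip\noindent\textbf{Step 3: The score and its correlation with the error.}
Let $\tilde a$ be an independent copy of $a$, and let $\tilde\Exp$ denote expectation over $\tilde a$ alone. Let $\tilde w_i$ be the value of $w_i$ when $a_i$ is replaced by $\tilde a_i$ and the transcript is held fixed. Define
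\[ \Delta_i\eqdef\psi(a_i)-\psi(\tilde a_i),\qquad u_i\eqdef w_iZ_i\,\tilde\Exp(\tilde w_i\Delta_i),\qquad U\eqdef\sum_{i\notin R}u_i. \]
Let $\xi=n(\theta-\hat\theta)$. By \eqref{eq:change},
\[ \Exp\langle\xi,u_i\rangle=\Exp\sum_\pi N(a^{-i})\,w_i\tilde w_i\,\langle\xi,\Delta_i\rangle. \]
Exchanging $a_i$ and $\tilde a_i$ preserves $N(a^{-i})w_i\tilde w_i$, and sends $(\xi,\Delta_i)$ to $(\xi-\Delta_i,-\Delta_i)$. Averaging the two resulting expressions gives
\begin{equation}\label{eq:signal}
\Exp\langle\xi,u_i\rangle=\Exp\sum_\pi N(a^{-i})\,w_i\tilde w_i\,\tfrac12\|\Delta_i\|^2\ge\sigma^2-4\nu_i.
\end{equation}
The inequality uses $\frac12\Exp\|\Delta_i\|^2=\sigma^2$, $\frac12\|\Delta_i\|^2\le2$ and $1-w_i\tilde w_i\le(1-w_i)+(1-\tilde w_i)$.

\medskip\noindent\textbf{Step 4: The second moment and its diagonal terms.}
For all $i,j$, including $i=j$, put
\[ c_{k,ij}\eqdef\frac{\Prob_*(A_{k,i}\cap A_{k,j})}{\Prob_*(A_{k,i})\Prob_*(A_{k,j})}-1, \]
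with $c_{k,ij}=0$ if the denominator vanishes. For each $k$ this is a rescaled covariance matrix, so it is positive semidefinite. Consequently,
\begin{equation}\label{eq:psd}
\Exp\|U\|^2\le\sum_{i,j}W_{ij},\qquad W_{ij}\eqdef\Exp\Big[\langle u_i,u_j\rangle\Big(1+\sum_kc_{k,ij}\Big)\Big].
\end{equation}
The added terms will cancel the correlation between $u_i$ and $u_j$ to first order.

Let $\zeta_i=\tilde\Exp(1-\tilde w_i)\in[0,1]$. Since $\psi$ is centered,
\[ \tilde\Exp(\tilde w_i\Delta_i)=(1-\zeta_i)\psi(a_i)+\tilde\Exp\big[(1-\tilde w_i)\psi(\tilde a_i)\big], \]
which has norm at most $\|\psi(a_i)\|+\zeta_i$. By \eqref{eq:w}, it follows that
\[ \|u_i\|^2\le Z_i\|\psi(a_i)\|^2+3w_iZ_i\zeta_i. \]
For the first term, note that $z_{k,i}c_{k,ii}\le1/q-z_{k,i}$, and that the right side has conditional mean $p/q$. Conditioning round by round gives $\Exp(Z_ic_{k,ii}\mid a,X_R)\le p/q$. For the second term, $c_{k,ii}\le e^2/q$ whenever $w_i>0$, and $\Exp(Z_i\zeta_i)=\nu_i$ by \eqref{eq:change} and symmetry. Therefore
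\begin{equation}\label{eq:diag}
W_{ii}-\Lambda\sigma^2\lesssim K\nu_i.
\end{equation}

\medskip\noindent\textbf{Step 5: The off-diagonal terms.}
Fix $i\ne j$. We will prove that
\begin{equation}\label{eq:off}
|W_{ij}|\lesssim KI_{ij}.
\end{equation}

Condition on $(a,\tilde a,X_R)$. For $s,t\in\{0,1,2\}$, a superscript $st$ means that a quantity is evaluated on modified data. Entry $i$ is blank, $a_i$ or $\tilde a_i$ according as $s=0,1,2$, and entry $j$ is determined by $t$ in the same way. The four pairs with $s,t\ge1$ are called \emph{corners}, and $\sum_{st}$ denotes a sum over the corners.

At a corner, write $c_k^{st}$ for $c_{k,ij}$. Let $\iota_k^{st}$ be the mutual information between the indicators of $A_{k,i}$ and $A_{k,j}$ under the law \eqref{eq:bayes}. Both quantities depend on $\pi$ only through $m_1,\dots,m_k$, and we set them to zero if $G_k^{st}=0$. By independence of the rounds and the data processing inequality,
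\[ J\eqdef\sum_{st}\sum_\pi N^{st}\sum_k\iota_k^{st}\qquad\text{satisfies}\qquad\Exp J\le4I_{ij}. \]

Put $\alpha_t=w_i^{1t}w_i^{2t}$ and $\lambda_s=w_j^{s1}w_j^{s2}$. Call $\pi$ \emph{active} at the corner $st$ if $\alpha_t\lambda_s>0$. In that case let
\[ \Gamma^{st}\eqdef\alpha_t\lambda_s\,\frac{N^{0t}N^{s0}}{N^{st}}\Big(1+\sum_kc_k^{st}\Big), \]
and otherwise let $\Gamma^{st}=0$. By definition, $W_{ij}=\Exp[\langle\Delta_i,\Delta_j\rangle\sum_\pi\Gamma^{11}]$. Exchanging $a_i$ with $\tilde a_i$, and $a_j$ with $\tilde a_j$, shows that
\[ W_{ij}=\tfrac14\,\Exp\Big[\langle\Delta_i,\Delta_j\rangle\sum_\pi\sum_{st}(-1)^{s+t}\Gamma^{st}\Big]. \]
Since $|\langle\Delta_i,\Delta_j\rangle|\le4$, the bound \eqref{eq:off} will follow from
\begin{equation}\label{eq:goal}
\sum_\pi\Big|\sum_{st}(-1)^{s+t}\Gamma^{st}\Big|\lesssim KJ.
\end{equation}

By \eqref{eq:bayes}, whenever the denominator is positive,
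\begin{equation}\label{eq:c}
1+c_k^{st}=\frac{G_k^{st}G_k^{00}}{G_k^{0t}G_k^{s0}}.
\end{equation}
Call $\pi$ \emph{regular up to $k$} if $N_k^{00}>0$ and $\sum_{l\le k}|c_l^{st}|\le1/2$ at all four corners. In that case all nine numbers $N_k^{st}$ are positive by \eqref{eq:ac}, and at each corner
\begin{equation}\label{eq:rho}
\rho_k^{st}\eqdef\prod_{l\le k}(1+c_l^{st})=\frac{N_k^{st}N_k^{00}}{N_k^{0t}N_k^{s0}}\in[\tfrac12,2].
\end{equation}
We need three facts.

\begin{itemize}
\item[(a)] \emph{If $\pi$ is active at $st$, then $(c_k^{st})^2\lesssim\iota_k^{st}$ for all $k$.}

Both absence probabilities are at least $qe^{-2}$ by \eqref{eq:w}, so this follows from Pinsker's inequality.

\item[(b)] \emph{If $G_k^{00}>0$, then $G_k^{st}\iota_k^{st}\gtrsim G_k^{00}\min\{1,(c_k^{st})^2\}$ at every corner.}

The relative entropy between two discrete laws $P_1,P_2$ is at least $\sum(\sqrt{P_1}-\sqrt{P_2})^2$. Keeping only the outcome in which both examples are absent gives
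\[ \iota_k^{st}\ge q^2\,\frac{G_k^{00}}{G_k^{st}}\big(1-(1+c_k^{st})^{-1/2}\big)^2. \]
Finally, $|1-(1+c)^{-1/2}|\ge\frac14\min\{1,|c|\}$ for all $c>-1$.

\item[(c)] \emph{If $\pi$ is active at some corner and regular up to $k$, then $N_l^{st}\asymp N_l^{00}$ and $G_l^{st}\asymp G_l^{00}$ for all $l\le k$ and all $s,t\in\{0,1,2\}$.}

Let $s_0t_0$ be an active corner. Then $N_l^{0t_0}\asymp N_l^{st_0}$ for $s=1,2$, so \eqref{eq:rho} gives $N_l^{s0}\asymp N_l^{00}$. In the same way, $N_l^{0t}\asymp N_l^{00}$ for $t=1,2$. A further use of \eqref{eq:rho} handles the corners, and $G_l=N_l/N_{l-1}$.
\end{itemize}

Transcripts which are active at no corner contribute nothing to \eqref{eq:goal}. We divide the others into two classes.

\smallskip\emph{Transcripts that are regular up to $K$.}
Let $V=\max_{st}\sum_k|c_k^{st}|\le1/2$. Then $|\rho_K^{st}-1-\sum_kc_k^{st}|\le V^2$, so \eqref{eq:rho} gives $|\Gamma^{st}-\alpha_t\lambda_sN^{00}|\le2V^2N^{00}$. Hence
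\[ \Big|\sum_{st}(-1)^{s+t}\Gamma^{st}\Big|\le N^{00}\big(|\alpha_1-\alpha_2|\,|\lambda_1-\lambda_2|+8V^2\big). \]
At a corner, \eqref{eq:rho} also gives
\[ \log Z_{k,i}^{st}=\log(N_k^{00}/N_k^{s0})-\log\rho_k^{st},\qquad|\log\rho_k^{st}|\le2V. \]
The first term on the right does not depend on $t$. Thus $|w_i^{s1}-w_i^{s2}|\le4V$, and so $|\alpha_1-\alpha_2|\le8V$. Likewise $|\lambda_1-\lambda_2|\le8V$. By the Cauchy--Schwarz inequality, (b) and (c),
\[ \Big|\sum_{st}(-1)^{s+t}\Gamma^{st}\Big|\le72\,N^{00}V^2\lesssim K\sum_{st}N^{st}\sum_k\iota_k^{st}. \]
These transcripts therefore contribute $\lesssim KJ$ in total.

\smallskip\emph{The remaining transcripts.}
Here we bound each corner separately. Fix $st$, and let $\mathcal B$ be the set of transcripts that are active at $st$ and not regular up to $K$. By \eqref{eq:w} and (a), every $\pi\in\mathcal B$ satisfies
\[ |\Gamma^{st}|\le N^{st}\Big(1+\sum_k|c_k^{st}|\Big)\le N^{st}\Big(2+K\sum_k(c_k^{st})^2\Big)\lesssim N^{st}\Big(1+K\sum_k\iota_k^{st}\Big). \]
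It remains to show that $\sum_{\pi\in\mathcal B}N^{st}\lesssim KJ$.

For $\pi\in\mathcal B$, let $\tau\ge1$ be the first index up to which $\pi$ is not regular. We claim that some corner $s't'$ satisfies
\begin{equation}\label{eq:stop}
N_\tau^{st}\lesssim K\,N_\tau^{s't'}\sum_{k\le\tau}\iota_k^{s't'}.
\end{equation}
If $c_\tau^{st}<-1/2$, this holds with $s't'=st$ by (a). Otherwise, \eqref{eq:w} and \eqref{eq:c} give $G_\tau^{00}\gtrsim G_\tau^{st}>0$. Applying (c) up to $\tau-1$, we get $N_\tau^{00}\gtrsim N_\tau^{st}>0$. Regularity must then fail because $\sum_{k\le\tau}|c_k^{s't'}|>1/2$ at some corner $s't'$. At this corner,
\[ \sum_{k\le\tau}\min\{1,(c_k^{s't'})^2\}\ge\frac1{4K}. \]
Moreover, for every $k\le\tau$,
\[ N_\tau^{s't'}\iota_k^{s't'}\gtrsim N_\tau^{00}\min\{1,(c_k^{s't'})^2\}. \]
For $k=\tau$, this is (b) multiplied by $N_{\tau-1}^{s't'}\asymp N_{\tau-1}^{00}$. For $k<\tau$, it follows from (b) and (c), since $N_\tau^{s't'}\gtrsim N_\tau^{00}$ by (c) and \eqref{eq:ac}. Summing over $k$ proves \eqref{eq:stop}.

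Regularity up to $k$ depends only on $m_1,\dots,m_k$. Hence, among the distinct strings $(m_1,\dots,m_\tau)$ that arise from $\mathcal B$, none is a prefix of another. Sum \eqref{eq:stop} over these strings, and recall that $N_\tau$ is the sum of $N$ over all continuations. The left sides add up to at least $\sum_{\pi\in\mathcal B}N^{st}$, and the right sides to at most $KJ$. This completes the proof of \eqref{eq:goal}, and with it \eqref{eq:off}.

\medskip\noindent\textbf{Step 6: Conclusion.}
By \eqref{eq:nu} and Lemma~\ref{lem:pin}, $\sum_i\nu_i\lesssim\sqrt\beta\,n$. Summing \eqref{eq:signal}, and inserting \eqref{eq:diag} and \eqref{eq:off} into \eqref{eq:psd}, we obtain
\[ \Exp\langle\xi,U\rangle\ge n(\sigma^2-C_1\sqrt\beta),\qquad\Exp\|U\|^2\le n(\Lambda\sigma^2+C_1K\sqrt\beta), \]
where $C_1$ depends only on $q_0$. Expanding $\|\xi-U/\Lambda\|^2\ge0$ gives
\[ \Exp\|\xi\|^2\ge\frac2\Lambda\Exp\langle\xi,U\rangle-\frac1{\Lambda^2}\Exp\|U\|^2\ge\frac n\Lambda\Big(\sigma^2-C_1\sqrt\beta\,\Big(2+\frac K\Lambda\Big)\Big). \]
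Since $2+K/\Lambda\le2+q/p\le2/p$, dividing by $n^2$ yields \eqref{eq:core}.
\end{proof}

\section{Complexity Analysis: Quadratic Loss}\label{sec:quad}

We return to Algorithm~\ref{alg:model}. With $\psi$ as in \eqref{eq:psi}, let $f_i(x)=\frac12\|x-\psi(a_i)\|^2$. Then $\kappa=1$, $x_*=\theta$ and $f(x)-f(x_*)=\frac12\|x-\theta\|^2$.

\begin{theorem}\label{thm:quad}
Let Assumption~\ref{ass:data} and \eqref{eq:psi} hold. There is an absolute constant $C$ such that every fully stochastic method satisfies
\[ \Exp\|\hat x-\theta\|^2\ge\frac{\sigma^2-C\gamma^{1/5}}{n+T}. \]
\end{theorem}

\begin{proof}
Condition on the seed, and put $\delta=\gamma^{1/5}$. We may assume that $\delta\le1/4$. By \eqref{eq:gamma}, we then have $T\le n^2$ and $1/n\le\delta^5$. Choose an integer $K$ with
\[ T+\delta(n+T)\le K\delta n\le T+2\delta(n+T). \]

Give each example an independent Poisson clock of rate one on $[0,K\delta]$. The labels of the successive rings are independent and uniform, and they are independent of the number of rings. Feed the examples to the method as their clocks ring, and stop after $T$ steps.

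This defines a protocol. Let $X_{k,i}$ be the set of ring times of example $i$ in the $k$th interval of length $\delta$, so that $q=e^{-\delta}\ge3/4$ and $p\ge\delta/2$. Let $m_k$ consist of the memory state and the step counter at the end of this interval. Set $\hat\theta=\hat x$ if the counter reaches $T$, and $\hat\theta=0$ otherwise.

By Chebyshev's inequality, the counter fails to reach $T$ with probability at most $2/(\delta^2(n+T))$. This event is independent of the data, and $\Exp\|\theta\|^2\le1/n$. Hence
\[ \Exp\|\hat\theta-\theta\|^2\le\Exp\|\hat x-\theta\|^2+\frac{2\delta^3}{n+T}. \]
The parameters of the protocol satisfy
\[ \beta=\frac{K\log(2^S(T+1))}n=O(\gamma/\delta)=O(\delta^4),\qquad n\Lambda=n+nK(e^\delta-1)\le(1+4\delta)(n+T). \]
Thus $\sqrt\beta/p=O(\delta)$, and the result follows from Theorem~\ref{thm:core} with $q_0=3/4$.
\end{proof}

Two comments are in order.
\begin{enumerate}
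\item \textbf{SGD attains the bound.} Starting from $x_0=0$ with stepsizes $h_t=1/(n+t)$, SGD produces $x_T=\sum_{t\le T}\psi(a_{i_t})/(n+T)$. Adding the variance and the squared bias given the data, we get
\begin{equation}\label{eq:sgd}
\Exp\|x_T-\theta\|^2\le\frac{T\sigma^2+n^2\,\Exp\|\theta\|^2}{(n+T)^2}=\frac{\sigma^2}{n+T}.
\end{equation}
\item \textbf{Sampling without replacement.} One pass through the data, in any order, finds $\theta$ exactly with a single accumulator. So the theorem separates sampling with and without replacement for all low-memory methods at once.
\end{enumerate}

In terms of the relative accuracy used in \cite{S2GD}, the theorem reads as follows.

\begin{corollary}\label{cor:passes}
Let $f_i(x)=\frac12(x-a_i)^2$ on $\R$. Suppose that a fully stochastic method guarantees $\Exp(f(\hat x)-f(x_*))\le\varepsilon(f(0)-f(x_*))$ for every $a\in\{-1,1\}^n$. Then, for an absolute constant $c>0$,
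\[ 1+\frac Tn\ge\min\Big\{\frac1{2\varepsilon},\ \frac{cn}{S+\log n}\Big\}. \]
\end{corollary}

\begin{proof}
Averaging over uniform signs gives $\Exp(\hat x-\theta)^2\le\varepsilon/n$. Let $c=(2C)^{-5}$. If $\gamma\ge c$, we are done. Otherwise Theorem~\ref{thm:quad} gives $1/(2(n+T))\le\varepsilon/n$.
\end{proof}

In particular, taking $\varepsilon$ to be a small constant shows that the guarantee $T=O(n\log(1/\varepsilon))$ requires $S=\Omega(n)$.

\section{Complexity Analysis: Strongly Convex Loss}\label{sec:general}

Let $\bar x$ be the minimizer of the population loss $\Exp\,\ell(\cdot\,;a_1)$, and put
\[ H\eqdef\Exp\,\ell''(\bar x;a_1),\qquad\Sigma\eqdef\Exp\big[\ell'(\bar x;a_1)\ell'(\bar x;a_1)^\top\big]. \]
Up to an error of order $1/n$, the empirical minimizer $x_*$ is an average over the examples. For small $\gamma$ this error is negligible next to $1/\sqrt{n+T}$, so the quadratic bound carries over.

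\begin{theorem}\label{thm:general}
Let Assumptions~\ref{ass:data} and~\ref{ass:loss} hold. There is a constant $C$, depending only on $\ell$ and $P$, such that every fully stochastic method satisfies
\[ \Exp(f(\hat x)-f(x_*))\ge\frac{\tr(H^{-1}\Sigma)-C\gamma^{1/5}}{2(n+T)}. \]
\end{theorem}

\begin{proof}
Implied constants may depend on $\ell$ and $P$. We may assume that $\gamma$ is small. Since $\gamma\ge1/n$, this also makes $n$ large. Write $\|y\|_H=\|H^{1/2}y\|$.

Both $g=f'(\bar x)$ and $D=f''(\bar x)-H$ are averages of $n$ independent, bounded, centered terms, so their fourth moments are $O(n^{-2})$. Strong convexity gives $\|x_*-\bar x\|\le\|g\|/\mu$. Expanding $f'(x_*)=0$ around $\bar x$, we get
\[ \|H(\bar x-x_*)-g\|=O(\|D\|\|g\|+\|g\|^2). \]
Let $\psi(a)=H^{-1/2}\ell'(\bar x;a)$. This function is bounded and centered, with $\sigma^2=\tr(H^{-1}\Sigma)$ and $\theta=H^{-1/2}g$. The last display shows that
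\begin{equation}\label{eq:lin}
\Exp\|H^{1/2}(\bar x-x_*)-\theta\|^2=O(n^{-2}).
\end{equation}

Put $y=\hat x$ if $\|\hat x-\bar x\|\le n^{-1/4}$, and $y=\bar x$ otherwise. Then $H^{1/2}(\bar x-y)$ is the output of a fully stochastic method with the same $S$ and $T$. Apply Theorem~\ref{thm:quad} to it, after rescaling $\psi$. By \eqref{eq:lin} and Young's inequality,
\[ \frac{\sigma^2-O(\gamma^{1/5})}{n+T}\le(1+\sqrt\gamma)\,\Exp\|y-x_*\|_H^2+O(\gamma^{-1/2}n^{-2}). \]
Since $n^{-2}\le\gamma/(n+T)$, this gives
\begin{equation}\label{eq:dist}
\Exp\|y-x_*\|_H^2\ge\frac{\sigma^2-O(\gamma^{1/5})}{n+T}.
\end{equation}

It remains to pass to function values. By Hoeffding's inequality, with probability $1-O(n^{-3})$ both $\|x_*-\bar x\|$ and $\|D\|$ are at most $n^{-1/3}$. We claim that on this event
\begin{equation}\label{eq:value}
f(\hat x)-f(x_*)\ge\tfrac12\big(1-O(n^{-1/4})\big)\|y-x_*\|_H^2.
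\end{equation}
If $\|\hat x-\bar x\|\le n^{-1/4}$, this holds because $f''\succeq(1-O(n^{-1/4}))H$ on the segment from $x_*$ to $\hat x$. Otherwise $y=\bar x$, and for large $n$,
\[ f(\hat x)-f(x_*)\ge\tfrac\mu2(n^{-1/4}-n^{-1/3})^2\ge\tfrac L2n^{-2/3}\ge\tfrac12\|y-x_*\|_H^2. \]
Since $\|y-x_*\|$ is always bounded, the complementary event contributes $O(n^{-3})$ to the expectation in \eqref{eq:dist}. The theorem now follows from \eqref{eq:dist}, \eqref{eq:value} and $n^{-1/4}\le\gamma^{1/4}$.
\end{proof}

\section{Optimality of the Threshold}\label{sec:upper}

We now show that the restriction to small $\gamma$ is necessary.

\begin{lemma}\label{lem:collect}
Algorithm~\ref{alg:collect} outputs $f'(x)$ and evaluates $n$ gradients. Apart from $x$ and $g$, it stores at most $5B+O(\log n)$ bits. There is an absolute constant $C$ such that its number of draws $\mathcal T$ satisfies
\[ \Prob(\mathcal T>T)\le e^{-T/(8n)}\qquad\text{for all }T\ge C(n^2/B+n\log B). \]
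In particular, $\Exp\mathcal T=O(n^2/B+n\log B)$.
\end{lemma}

\begin{proof}
Block $s$ has no pending indices after stage $s+\log_2B$, so every gradient is added exactly once. During stage $s$, block $s-j$ has at most $2^{-j}B$ pending indices. A set of size $B$ has at most $(eB/l)^l$ subsets of size at most $l$. Hence all pending indices can be encoded in $\sum_{j\ge0}2^{-j}B\log_2(e2^j)\le5B$ bits. The stage number takes $O(\log n)$ more.

Consider a block that starts a stage with at most $l=2^{-j}B$ pending indices. By a union bound over subsets, the probability that more than $l/2$ of them survive $tn$ draws is at most $2^le^{-tl/2}$. Now sum over $l$. For every integer $t\ge4$, and conditionally on the past, the stage lasts longer than $tn$ draws with probability at most $4e^{-t/2}$. Its length $\mathcal T_s$ therefore satisfies $\Exp(e^{\mathcal T_s/(4n)}\mid\text{past})\le C_0$ for an absolute constant $C_0$. By Markov's inequality,
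\[ \Prob(\mathcal T>T)\le C_0^{\lceil n/B\rceil+\log_2B}\,e^{-T/(4n)}, \]
which gives the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let each $f_i$ be convex and $L$-smooth, let $f$ be $\mu$-strongly convex, and let $\kappa=L/\mu$ and $0<\varepsilon\le1/2$. In exact arithmetic, S2GD with its full gradients computed by Algorithm~\ref{alg:collect} achieves $\Exp(f(\hat x)-f(x_*))\le\varepsilon(f(x_0)-f(x_*))$ with
\[ O\big((n^2/B+n\log B+\kappa)\log(1/\varepsilon)\big) \]
draws in expectation. It stores $O(d)$ numbers and $O(B+\log n)$ further bits.
\end{theorem}

\begin{proof}
By \cite[Theorem~6]{S2GD}, S2GD with suitable parameters reaches this accuracy in $\lceil\log(1/\varepsilon)\rceil$ epochs. Each epoch consists of one full gradient and $O(\kappa)$ steps on uniformly drawn examples. Algorithm~\ref{alg:collect} returns the exact gradient and ends at a stopping time, so the law of the iterates is unchanged. Now apply Lemma~\ref{lem:collect}.
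\end{proof}

On the problem of Corollary~\ref{cor:passes} all computations involve only integers, and the upper and lower bounds can be compared bit for bit.

\begin{corollary}\label{cor:phase}
Let $f_i(x)=\frac12(x-a_i)^2$, where the $a_i$ are independent uniform signs. Let $\mathcal R$ be the infimum of $\Exp(f(\hat x)-f(x_*))$ over fully stochastic methods with $S$ bits and $T$ draws. There is an absolute constant $C$ such that, for $C\log n\le S\le n/\log n$,
\[ \frac{1-C\gamma^{1/5}}{2(n+T)}\le\mathcal R\le\frac1{2(n+T)}\quad\text{if }\gamma\le1,\qquad\text{and}\qquad\mathcal R\le e^{-T/(8n)}\quad\text{if }\gamma\ge C. \]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:quad}. If $\gamma\le1$, then $T\le n^2$ and the sum $\sum_ta_{i_t}$ fits in $O(\log n)$ bits, so \eqref{eq:sgd} gives the upper bound.

For the last claim, run Algorithm~\ref{alg:collect} at $x=0$, with $B$ a power of two in $(S/20,S/10]$. This needs $5B+O(\log n)\le S$ bits, including the integer $g$. Output $x_*=-g/n$ if the algorithm finishes within $T$ draws, and $0$ otherwise. In the second case the error is at most $1/2$. Since $S\le n/\log n$, we have $n^2/B+n\log B=O(n^2/S)$. Hence Lemma~\ref{lem:collect} applies once $\gamma$ exceeds a sufficiently large constant.
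\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, with independent sampling and $S$ bits of memory, the finite-sum structure gives no advantage over SGD during the first $o(n/S)$ passes, and that this threshold is tight. A method that improves on SGD sooner must either use more memory, as SAG does, or coordinate the examples it visits, as S2GD and shuffling methods do.

Our bounds count draws, including those for which no gradient is evaluated, and we have not optimized the constants or the exponent $1/5$. Two questions remain open. The first is whether, for general losses, the cost $n^2/S$ must be paid repeatedly as $\varepsilon\to0$, as it is in Theorem~\ref{thm:upper}. The second is how this cost interacts with a large condition number.

\end{document}
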